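# Convection-Diffusion Equations for Deep Networks without Temporal Regularity: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A residual network can be regarded as an evolution operator applied to a base classifier, and a short list of axioms is known to force this operator to follow a convection-diffusion equation. The list includes Lipschitz dependence on depth, which trained networks need not have. We replace that axiom by continuity and weaken the spatial axiom at the same time. Suppose that the operator between depths $s$ and $t$ commutes with translations up to an error of order $(t-s)^\alpha$, measured with $k$ spatial derivatives. We prove that if $k+2\alpha>2$, then in moving coordinates the network solves a convection-diffusion equation whose coefficients are time differentials of continuous functions. The conclusion fails for every pair with $k+2\alpha\le 2$. The earlier theorem treats $(k,\alpha)=(1,1)$ and assumes temporal regularity. At that point we show that temporal regularity can be deleted at the cost of a translation and a change of clock. For $k>2$ no rate in time is needed, the convection can be removed, and the solution is unique.

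## 1 Introduction

A ResNet block $x_{n+1}=x_n+\mathcal F(x_n,w_n)$ is an Euler step for an ordinary differential equation. The output of a very deep network is therefore often modeled by a transport equation, and injected noise adds a second-order term:
$$\partial_tu=v\cdot\nabla u+\tfrac12\sigma:D^2u,\qquad u(\cdot,0)=f.\tag{1}$$
Following the scale-space theory of Alvarez et al. (1993), Theorem 1 of Anonymous (n.d.) derives (1) from six axioms on the map $f\mapsto u(\cdot,t)$. We call that paper *the source*. Versions of its theorem appear in Wang et al. (2023; 2024). All of them assume Temporal Regularity, which says that a slab of thickness $t$ changes a smooth classifier by $O(t)$, at a rate that is Lipschitz in depth. Trained weights, however, can be very rough in the layer index (Cohen et al., 2021; Bayer et al., 2022).

Differentiability in time is also the usual starting point for Markov processes (Kolmogorov, 1931; Böttcher, 2013). It has been removed under special structure. By Lévy's theorem, a continuous process with independent increments is described by an arbitrary continuous mean and an increasing covariance, and this extends to Lie groups (Stroock & Varadhan, 1973; Feinsilver, 1978). Lowther (2008) gives a generalized backward equation in one dimension. Çinlar & Jacod (1981) use a random clock to represent Markov processes that are assumed to be semimartingales. In the opposite direction, Bugini et al. (2026) start from an equation with a rough driver and construct the process.

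This leaves a question: in any dimension, and without exact translation invariance, how much regularity is needed to force a convection-diffusion equation?

To answer it, we follow the mean and covariance of the operator along suitable curves and show that they are almost additive in time. The error is measured by the covariance itself, so each curve supplies its own clock. Our contributions are as follows.

- We derive the equation without Temporal Regularity whenever $k+2\alpha>2$, with uniqueness when $k>2$ (Theorem 1).
- At the source's exponents we obtain (1) after a translation and a change of clock. Adding Temporal Regularity recovers the source's equation (Theorem 2).
- We show that the condition $k+2\alpha>2$ is sharp, and that a common clock need not exist for any $\alpha<1$ (Theorem 3).

## 2 Main Results

We first state the assumptions and the general theorem. We then give examples, return to the setting of the source, and discuss sharpness.

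### 2.1 General form of PDEs

Let $BUC^j$ be the space of functions on $\mathbb R^d$ whose derivatives up to order $j$ are bounded and uniformly continuous, and let $BUC=BUC^0$. For $k=n+\mu$ with $n\ge0$ an integer and $0<\mu\le1$, let $\|\cdot\|_k$ be the norm of $C_b^{n,\mu}$. Put $\tau_hf=f(\cdot+h)$.

We consider maps $T_{t,s}:BUC\to BUC$ for $0\le s\le t\le1$. The network with base classifier $f$ is $u(\cdot,t)=T_{t,0}f$.

**[Comparison Principle]** If $f\le g$, then $T_{t,s}f\le T_{t,s}g$.

**[Markov Property]** $T_{s,s}$ is the identity, and $T_{t,s}=T_{t,r}T_{r,s}$ for $s\le r\le t$.

**[Ensemble Additivity]** $T_{t,s}$ is additive and fixes constants.

**[Continuity]** $\|T_{t,s}f-f\|_\infty\to0$ as $t-s\to0$, uniformly for $f$ in bounded subsets of $C_b^\infty$.

**[Locality]** Let $f\in C_b^\infty$ vanish near $0$, and let $R,\delta>0$. Every interval $[s,t]$ has a partition $(t_i)$ of mesh at most $\delta$ such that
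$$\sum_i\sup_{|x|\le R}|T_{t_{i+1},t_i}(\tau_{-x}f)(x)|\le\delta .$$

**[Spatial Regularity $(k,\alpha)$]** Here $k>0$ and $0\le\alpha\le1$. For each $f\in C_b^\infty$ there is $C_f$ such that, for all $h,s,t$,
$$\begin{aligned}\|T_{t,s}\tau_hf-\tau_hT_{t,s}f\|_\infty&\le C_f|h|^k(t-s)^\alpha&&\text{if }k\le1,\\ \|T_{t,s}\tau_hf-\tau_hT_{t,s}f\|_{k-1}&\le C_f|h|(t-s)^\alpha&&\text{if }k>1.\end{aligned}$$

These assumptions follow from those of the source, read from every starting time as its proof requires. The first three are unchanged, and Continuity follows from Temporal Regularity. The source's spatial axiom is the case $(1,1)$. It is printed there without the factor $t$, but the proof uses that factor, and Wang et al. (2023; 2024) include it. The source's locality axiom, which we call *pointwise locality*, asks that $T_{s+h,s}f(x)=o(h)$ whenever $f$ and all its derivatives vanish at $x$. Our version refers to no clock. Appendix B shows that at $(1,1)$ it follows from the pointwise one.

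Without regularity in time, the equation has to be written with increments and in moving coordinates. A *frame* on $I=[t_0,t_1]$ is a family $\Phi_t=\mathrm{id}+\psi_t$, where $t\mapsto\psi_t$ is continuous into $BUC^1$, $\psi_{t_0}=0$, and $\|D\psi_t\|_\infty\le\frac12$. Each $\Phi_t$ is a $C^1$ diffeomorphism. In the frame, the operator and the network become
$$S_{t,s}f=\big(T_{t,s}(f\circ\Phi_s)\big)\circ\Phi_t^{-1},\qquad w(\cdot,t)=u(\cdot,t)\circ\Phi_t^{-1}.$$

Let $V$ be a vector field and $A$ a symmetric matrix field, both continuous on $\mathbb R^d\times I$ and zero at $t_0$. Write $V_{t,s}(y)=V(y,t)-V(y,s)$, and likewise for $A$. We require $A_{t,s}\succeq0$ for $s\le t$, and we put
$$L_{t,s}f=V_{t,s}\cdot\nabla f+\tfrac12A_{t,s}:D^2f,\qquad\lambda_{t,s}(y)=\operatorname{tr}A_{t,s}(y)+t-s .$$
All $o(\cdot)$ terms refer to $t-s\to0$ and are uniform for $y$ in bounded sets. A *regular family* is a bounded subset of $BUC^2$ whose Hessians share a modulus of continuity.

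**Definition 1.** The pair $(V,A)$ *generates* $S$ if $|V_{t,s}(y)|^2=o(\lambda_{t,s}(y))$ and, uniformly for $f$ in each regular family,
$$S_{t,s}f(y)=f(y)+L_{t,s}f(y)+o(\lambda_{t,s}(y)).\tag{2}$$

Summing (2) over fine partitions shows that $S$ determines $(V,A)$. The associated equation is
$$dw=V(y,dt)\cdot\nabla w+\tfrac12A(y,dt):D^2w.\tag{3}$$

**Definition 2.** A bounded continuous $w$ is a *viscosity subsolution* of (3) if the following holds. Whenever $\phi\in C(I;BUC^2)$, $t>t_0$, and $w-\phi$ attains its maximum over $\mathbb R^d\times[t_0,t]$ at $(y,t)$,
$$\liminf_{s\uparrow t}\frac{\phi(y,t)-\phi(y,s)-L_{t,s}\phi(\cdot,s)(y)}{\lambda_{t,s}(y)}\le0.\tag{4}$$
It is a *viscosity solution* if both $w$ and $-w$ are subsolutions.

If $V=\int v\,dt$ and $A=\int\sigma\,dt$ with continuous $v,\sigma$, then (4) for smooth $\phi$ is the usual viscosity inequality for (1).

**Theorem 1.** *Assume the six conditions above, with $k+2\alpha>2$. There is $\delta>0$ such that every interval $I\subset[0,1]$ of length at most $\delta$ carries a frame in which $S$ is generated by a pair $(V,A)$. For every $f\in BUC$, the network $w$ is a viscosity solution of (3). More precisely:*

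*(a) If $\alpha>\frac12$, one can take $I=[0,1]$ and $\Phi_t(x)=x-\gamma_t$ for a continuous path $\gamma$.*

*(b) If $k>1$, one can take $\Phi_t=T_{t,t_0}(\mathrm{id})$, and then $V=0$.*

*(c) Let $k>2$ and use the frame of (b). For $g\in BUC$, the function $U(\cdot,t)=S_{t,t_0}g$ is the only viscosity solution of (3) with initial value $g$. If $g\in C_b^\infty$, then $U\in C(I;BUC^2)$ and, with a Stieltjes integral at each $y$,*
$$U(y,t)=g(y)+\frac12\int_{t_0}^tD^2U(y,r):A(y,dr).\tag{5}$$

Cases (a) and (b) together cover the range $k+2\alpha>2$. The expression $T_{t,t_0}(\mathrm{id})$ is the mean feature map, and it is well defined by Lemma 1. The proof is in Appendix A.

### 2.2 Several models

**Rough features with injected noise.** Let $\Psi_t$ be diffeomorphisms such that $\Psi_t-\mathrm{id}$ and $\Psi_t^{-1}-\mathrm{id}$ are bounded in $C_b^3$, and such that $t\mapsto\Psi_t-\mathrm{id}$ is continuous in the supremum norm. Let $\Sigma_t$ be any continuous nondecreasing covariance schedule. Set
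$$T_{t,s}f(x)=\mathbb E f\big(\Psi_s^{-1}(\Psi_t(x)+N)\big),\qquad N\sim\mathcal N(0,\Sigma_t-\Sigma_s).$$
These operators are uniformly bounded on $C_b^3$, which gives Spatial Regularity $(3,0)$. Over a short slab, a displacement larger than $\varepsilon$ has probability $O(|\Sigma_t-\Sigma_s|^2)$, which gives Locality. So Theorem 1(c) applies whatever the modulus of continuity in depth. The choice $\Sigma=0$ describes a noiseless network.

**Translation-invariant smoothing.** If $T_{t,s}$ commutes with translations, Spatial Regularity holds for all $(k,\alpha)$. In Theorem 1(c) the frame is then a translation and $A$ does not depend on $y$. This is Lévy's theorem.

### 2.3 A single clock

Read from every starting time, the source's **[Temporal Regularity]** says that, uniformly for $f$ in bounded subsets of $C_b^\infty$,
$$\|T_{s+h,s}f-f\|_\infty\le Ch,\qquad\|T_{s+h,s}f-T_{r+h,r}f\|_\infty\le Ch|s-r|.\tag{6}$$

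**Theorem 2.** *Assume the conditions of Section 2.1 with $(k,\alpha)=(1,1)$. Locality may be assumed in either form. Then there are a continuous path $\gamma$, a continuous strictly increasing function $\theta$, and Borel coefficients $v$ and $\sigma\succeq0$ such that, for every $f\in BUC$, the function $w(y,t)=u(y+\gamma_t,t)$ is a viscosity solution of*
$$dw=\big(v\cdot\nabla w+\tfrac12\sigma:D^2w\big)\,d\theta(t)\quad\text{on }[0,1].$$
*Uniformly in $t$, the coefficients are Lipschitz in $y$ and bounded at $y=0$.*

*If (6) also holds, one can take $\gamma=0$ and $\theta(t)=t$, with $v,\sigma$ bounded and Lipschitz in $(x,t)$.*

The proof is in Appendix B.

**Remark 1.** We make no general uniqueness claim for $k\le2$. The source asserts uniqueness at $(1,1)$ by citing a theorem that requires a Lipschitz square root of $\sigma$, which its proof does not provide. If such a root exists in the last case of Theorem 2, the standard comparison principle (Crandall et al., 1992) gives uniqueness.

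### 2.4 Sharpness

**Theorem 3.**

*(a) For $d=1$ there is a family that satisfies the first five conditions, pointwise locality, (6), and Spatial Regularity $(k,\alpha)$ for every pair with $k+2\alpha\le2$, but has no generating pair in any frame on any interval.*

*(b) For $d=2$ and each $\alpha<1$ there is a family that satisfies all six conditions for every $k$, but has no common clock. That is, in no frame on any interval does it have a generating pair with $A(y,dt)=\sigma(y,t)\,d\theta(t)$, where $\sigma$ is locally bounded and $\theta$ is continuous and increasing.*

The proof is in Appendix C. Part (a) includes $(k,\alpha)=(1,0)$, so the factor $t$ missing from the source's printed axiom is needed even under (6). Part (b) shows why the clock $\lambda_{t,s}(y)$ must be allowed to depend on the point.

## 3 Concluding Remarks

The convection-diffusion form of the network does not depend on regularity in depth. Approximate translation invariance forces it, in the sense of Definition 1, exactly when $k+2\alpha>2$. Two questions are not treated here: for which $k\le2$ the coefficients determine the operator, and what remains true without Ensemble Additivity.

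## References

- L. Alvarez, F. Guichard, P.-L. Lions, J.-M. Morel. Axioms and fundamental equations of image processing. *Arch. Rational Mech. Anal.* 123, 1993.
- Anonymous. A framework of deep neural networks via the solution operator of partial differential equations. Manuscript, n.d.
- C. Bayer, P. K. Friz, N. Tapia. Stability of deep neural networks via discrete rough paths. arXiv:2201.07566, 2022.
- B. Böttcher. Feller evolution systems: generators and approximation. arXiv:1305.0375, 2013.
- F. Bugini, M. Coghi, K. Lê, C. Ling. Young parabolic PDEs and the martingale problem for Young SDEs. arXiv:2610.26291, 2026.
- E. Çinlar, J. Jacod. Representation of semimartingale Markov processes in terms of Wiener processes and Poisson random measures. *Seminar on Stochastic Processes*, 1981.
- A.-S. Cohen, R. Cont, A. Rossier, R. Xu. Scaling properties of deep residual networks. arXiv:2105.12245, 2021.
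- M. G. Crandall, H. Ishii, P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* 27, 1992.
- P. Feinsilver. Processes with independent increments on a Lie group. *Trans. Amer. Math. Soc.* 242, 1978.
- M. Gubinelli. Controlling rough paths. *J. Funct. Anal.* 216, 2004.
- J. Keilson, J. A. Wellner. Oscillating Brownian motion. *J. Appl. Probab.* 15, 1978.
- A. Kolmogorov. Über die analytischen Methoden in der Wahrscheinlichkeitsrechnung. *Math. Ann.* 104, 1931.
- G. Lowther. A generalized backward equation for one dimensional processes. arXiv:0803.3303, 2008.
- D. W. Stroock, S. R. S. Varadhan. Limit theorems for random walks on Lie groups. *Sankhyā A* 35, 1973.
- T. Wang, W. Tao, C. Bao, Z. Shi. An axiomatized PDE model of deep neural networks. arXiv:2307.12333, 2023.
- T. Wang, C. Bao, Z. Shi. Convection-diffusion equation: a theoretically certified framework for neural networks. arXiv:2403.15726, 2024.
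- L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67, 1936.
- A. K. Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. *Math. USSR Sbornik* 22, 1974.

## Appendix

## A Proof of Theorem 1

The letter $K$ denotes constants that may change from line to line. Comparison and additivity make $T_{t,s}$ a contraction in the supremum norm, and hence linear. Put
$$M_f(x)=M_f^{t,s}(x)=T_{t,s}(\tau_{-x}f)(x).$$
We begin with four lemmas. The first iterates Ottaviani's classical maximal inequality and does not use Spatial Regularity.

**Lemma 1.** *There are $\mathbb R^d$-valued random vectors $Z=Z_{t,s}(x)$ with $T_{t,s}f(x)=\mathbb Ef(x+Z)$. Each moment of $|Z|$ is bounded in $(x,s,t)$ and tends to $0$ as $t-s\to0$. Moreover $\mathbb E|Z|^3=o(\mathbb E|Z|^2)$. These limits are uniform in $x$.*

*Proof.* Identify $BUC$ with $C(\Omega)$, where the compact spectrum $\Omega$ contains $\mathbb R^d$ as an open Baire subset. By the Riesz theorem, the $T_{t,s}$ are given by Baire probability kernels $P_{t,s}$ on $\Omega$, and these satisfy the Chapman–Kolmogorov equations. Points outside $\mathbb R^d$ are declared to be at infinite distance from $\mathbb R^d$.

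Fix $\varepsilon>0$, and for $x\in\mathbb R^d$ set $\pi_{t,s}(x)=P_{t,s}(x,\{|\cdot-x|>\varepsilon\})$. Continuity, applied to the translates of a bump function, gives $h>0$ such that $\pi_{t,s}\le\frac14$ whenever $t-s\le h$.

Fix such $s,t$ and a partition of $[s,t]$. Let $X_0=x,X_1,\dots,X_N$ be the Markov chain that uses the kernels of the partition in decreasing order of time, so that $X_N$ has law $P_{t,s}(x,\cdot)$. Put $\nu_0=0$, and let $\nu_{j+1}$ be the first index after $\nu_j$ at which the chain is farther than $2\varepsilon$ from $X_{\nu_j}$. Let $E_j$ be the event that $\nu_j\le N$ and $X_{\nu_1},\dots,X_{\nu_j}\in\mathbb R^d$.

Given $E_1$, the chain ends within $\varepsilon$ of $X_{\nu_1}$ with probability at least $\frac34$, and in that case $|X_N-x|>\varepsilon$. Hence $\mathbb P(E_1)\le2\pi_{t,s}(x)$. Restarting at $\nu_j$ gives $\mathbb P(E_{j+1})\le\frac12\mathbb P(E_j)$.

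If $|X_N-x|>3n\varepsilon$, then either $E_n$ occurs or the chain takes a step longer than $\varepsilon$ from a point of $\bar B(x,3n\varepsilon)$. By Locality, a suitable partition makes the second event as unlikely as we wish. Therefore
$$P_{t,s}(x,\{|\cdot-x|>3n\varepsilon\})\le2^{2-n}\pi_{t,s}(x),\qquad n\ge1.$$
So the kernel is carried by $\mathbb R^d$, and $\mathbb E|Z|^j\le K_j\varepsilon^j$. Since $\pi_{t,s}(x)\le\varepsilon^{-2}\mathbb E|Z|^2$, we also get
$$\mathbb E|Z|^3\le3\varepsilon\,\mathbb E|Z|^2+\sum_{n\ge1}(3(n+1)\varepsilon)^32^{2-n}\pi_{t,s}(x)\le K\varepsilon\,\mathbb E|Z|^2 .$$
Longer time intervals are handled by composition. □

We now let $T_{t,s}$ act on functions of polynomial growth, and we write
$$b_{t,s}(x)=\mathbb EZ_{t,s}(x),\qquad C_{t,s}(x)=\operatorname{Cov}Z_{t,s}(x).$$
Given a frame and a point $y$, put $\xi_t=\Phi_t^{-1}(y)$ and $J_t=D\Phi_t(\xi_t)$. The displacement for $S$ is $\tilde Z=\Phi_s(\xi_t+Z_{t,s}(\xi_t))-y$. Let $\tilde b_{t,s}(y)$ and $\tilde C_{t,s}(y)$ be its mean and covariance, and let $m=\mathbb E|\tilde Z|^2$. The formula $\operatorname{tr}\operatorname{Cov}X=\frac12\mathbb E|X-X'|^2$, with $X'$ an independent copy, gives
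$$\tfrac14\operatorname{tr}C_{t,s}(\xi_t)\le\operatorname{tr}\tilde C_{t,s}(y)\le\tfrac94\operatorname{tr}C_{t,s}(\xi_t).\tag{7}$$

**Lemma 2.** *In any frame, uniformly for $f$ in a regular family,*
$$S_{t,s}f(y)-f(y)=\tilde b\cdot\nabla f(y)+\tfrac12(\tilde C+\tilde b\tilde b^\top):D^2f(y)+o(m).\tag{8}$$
*Furthermore,*
$$\tilde C=J_sC_{t,s}(\xi_t)J_s^\top+o(m),\qquad\tilde b=J_s\big(\xi_t+b_{t,s}(\xi_t)-\xi_s\big)+o(\sqrt m).\tag{9}$$
*A pair $(V,A)$ generates $S$ if and only if*
$$\tilde b=V_{t,s}+o(\lambda),\qquad\tilde C=A_{t,s}+o(\lambda),\qquad|V_{t,s}|^2=o(\lambda).\tag{10}$$

*Proof.* We have $|\tilde Z|\le\frac32|Z|+\|\Phi_t-\Phi_s\|_\infty$. So $S$ inherits Continuity and Locality, and Lemma 1 gives $\mathbb E|\tilde Z|^3=o(m)$.

For every $\varepsilon>0$, the second-order Taylor remainder of $f$ is at most $\varepsilon|\tilde Z|^2+K_\varepsilon|\tilde Z|^3$. This proves (8). Uniform continuity of $D\Phi_s^{-1}$ gives $\xi_t+Z=\xi_s+J_s^{-1}\tilde Z+R$ with $|R|^2\le\varepsilon|\tilde Z|^2+K_\varepsilon|\tilde Z|^3$. This proves (9).

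If (10) holds, then $|\tilde b|^2=o(\lambda)$ and $m=O(\lambda)$, so (8) gives (2). Conversely, compare (2) and (8) on translates of functions equal to $z_iz_j$ near $0$. This gives $\tilde C+\tilde b\tilde b^\top=A_{t,s}+o(\lambda+m)$, and taking traces gives $m=O(\lambda)$. Functions equal to $z_i$ near $0$ then give $\tilde b=V_{t,s}+o(\lambda)$, and (10) follows. □

Let $|g|_k$ denote the $k$-Hölder seminorm if $k\le1$, and $\|\nabla g\|_{k-1}$ if $k>1$.

**Lemma 3.** *There are $K,N$ such that*
$$|M_f^{t,s}|_k\le K\|f\|_{C^N}(t-s)^\alpha.\tag{11}$$
*This bound does not use Locality. For every $\rho<1$ close enough to $1$, with $\kappa=\rho k$ and $\beta=\rho\alpha$,*
$$|b_{t,s}|_\kappa+|C_{t,s}|_\kappa=o\big((t-s)^\beta\big).\tag{12}$$

*Proof.* The best constant $C_f$ is a finite lower semicontinuous seminorm on the Fréchet space $C_b^\infty$. By the Banach–Steinhaus theorem, $C_f\le K\|f\|_{C^N}$ for some $N$. Now
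$$M_f(x)-M_f(x+h)=H(x,x),\qquad H(\cdot,x')=(T_{t,s}\tau_h-\tau_hT_{t,s})\tau_{-x'-h}f .$$
For $k\le1$ this gives (11). For $k>1$, the map $x'\mapsto H(\cdot,x')$ and its derivatives up to order $\lceil k\rceil$ have $\|\cdot\|_{k-1}$ norm at most $K\|f\|_{C^N}|h|(t-s)^\alpha$, after increasing $N$. The same bound therefore holds for $x\mapsto H(x,x)$. Dividing by $|h|$ and letting $h\to0$ gives (11).

We next use the interpolation inequality
$$|g|_\kappa\le K\|g\|_\infty^{1-\rho}|g|_k^\rho .$$
It is immediate for $k\le1$. For $k>1$ take $\kappa>1$, and interpolate each seminorm of order $j\in[1,\kappa]$ between the orders $0$ and $j/\rho\in(1,k]$.

Let $p(z)$ be $z_i$ or $z_iz_l$, and split $p=\sum_{j\ge0}p_j$ with a smooth dyadic partition of unity. Then $\|p_j\|_{C^N}\le K4^j$ and $|p_j(z)|\le K_n2^{-nj}(|z|+|z|^{n+2})$ for every $n$. By Lemma 1, $\|M_{p_j}\|_\infty\le2^{-nj}o(1)$, uniformly in $j$. Choose $n$ with $n(1-\rho)>2$, interpolate with (11), and sum over $j$. This gives $|\mathbb Ep(Z_{t,s}(\cdot))|_\kappa=o((t-s)^\beta)$. Since $C=\mathbb EZZ^\top-bb^\top$ and $b$ is bounded, (12) follows. □

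The last lemma is a form of the sewing lemma (Young, 1936; Gubinelli, 2004). Here the quantity that controls the error is not known in advance to be superadditive. Write $\Delta G(s,r,t)=G(s,t)-G(s,r)-G(r,t)$.

**Lemma 4.** *Let $c(s,t)\ge0$ tend to $0$ uniformly as $t-s\to0$, and let $G(s,t)$ be vector valued. Suppose that, for some $\eta>0$ and all $s<r<t$ with $t-s$ small,*
$$|\Delta c|+|\Delta G|\le K\big(c(s,r)+c(r,t)\big)^{1+\eta}.$$
*Then the Riemann sums of $G$ converge to an additive function $\hat G$, and $|\hat G-G|\le K'c^{1+\eta}$ for small $t-s$. The constants and the rate of convergence depend only on the bounds in the hypotheses.*

*Proof.* Take $[s,t]$ so short that merging two adjacent subintervals reduces their total $c$ by a factor of at most $2$. Let $W_n$ be the supremum of $\sum c$ over partitions of $[s,t]$ into at most $n$ pieces. Then $W_{n+1}\le2W_n$.

A partition with $j+1\le n$ pieces has two adjacent pieces whose total $c$ is at most $2W_n/j$. Merging such pairs one after another gives, for every partition into at most $n$ pieces,
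$$\Big|\sum c-c(s,t)\Big|+\Big|\sum G-G(s,t)\Big|\le K\sum_{j\ge1}(2W_n/j)^{1+\eta}=K_1W_n^{1+\eta}.\tag{13}$$
Write $c=c(s,t)$. If $W_n\le2c$, then $W_{n+1}\le4c$, and (13) improves this to $W_{n+1}\le c+K_1(4c)^{1+\eta}\le2c$ once $t-s$ is small. Since $W_1=c$, we get $W_n\le2c$ for all $n$.

Thus every Riemann sum of $G$ is within $K'c^{1+\eta}$ of $G(s,t)$. Applying this to each piece, with values $c_i$, shows that refining a partition changes its sum by at most $K'\sum c_i^{1+\eta}\le2K'c\max_ic_i^\eta$. So the sums converge. Longer intervals are split into finitely many short ones. □

*Proof of Theorem 1.* If $k>2$, we may lower $k$ so that $2<k<3$. Choose $\rho$ in Lemma 3 so that $\kappa+2\beta>2$, with $\kappa>1$ if $k>1$ and $\kappa>2$ if $k>2$. Throughout, $y$ ranges over a bounded set.

**Step 1. Almost additivity.** Suppose that $\kappa<2$, and define $\eta>0$ by $1+\eta=\beta+\kappa/2$. Given a frame, put
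$$c(s,t)=\operatorname{tr}C_{t,s}(\xi_t)+t-s .$$
Assume for the moment that, for small $t-r$ and all bounded $g$,
$$|T_{t,r}g(\xi_t)-g(\xi_r)|\le K|g|_\kappa\,c(r,t)^{\kappa/2}.\tag{14}$$
For $s<r<t$ let $X=\xi_t+Z_{t,r}(\xi_t)$. The Markov Property gives
$$\begin{aligned}b_{t,s}(\xi_t)&=b_{t,r}(\xi_t)+\mathbb Eb_{r,s}(X),\\ C_{t,s}(\xi_t)&=\operatorname{Cov}\big(X+b_{r,s}(X)\big)+\mathbb EC_{r,s}(X).\end{aligned}\tag{15}$$
Put $e=c(s,r)+c(r,t)$, which is at most $1$ for small $t-s$, and put $\mu=\min(\kappa,1)$. By (12) and Jensen's inequality, $\operatorname{tr}\operatorname{Cov}b_{r,s}(X)\le Ke^{2\beta+\mu}$. The Cauchy–Schwarz inequality then gives
$$\big|\operatorname{Cov}(X+b_{r,s}(X))-C_{t,r}(\xi_t)\big|\le K\big(e^{\beta+(1+\mu)/2}+e^{2\beta+\mu}\big)\le Ke^{1+\eta}.$$
By (12) and (14), the two expectations in (15) differ from $b_{r,s}(\xi_r)$ and $C_{r,s}(\xi_r)$ by at most $Ke^{1+\eta}$.

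So Lemma 4 applies to $c$ and $G(s,t)=(b_{t,s}(\xi_t),C_{t,s}(\xi_t))$. It yields additive functions with
$$\hat b(s,t)=b_{t,s}(\xi_t)+O(c^{1+\eta}),\qquad\hat C(s,t)=C_{t,s}(\xi_t)+O(c^{1+\eta}).\tag{16}$$
As locally uniform limits of Riemann sums, they are continuous in $y$, and $\hat C\succeq0$. By (16) they are jointly continuous in $y$ and time.

**Step 2. The case $\alpha>\frac12$.** If $k>1$, Spatial Regularity $(k,\alpha)$ implies Spatial Regularity $(1,\alpha)$. So we may assume $k\le1$, and then $\kappa<1$ and $\beta>\frac12$.

Define $\gamma_t=b_{1,t}(0)-b_{1,0}(0)$. The Markov Property gives $\gamma_r-\gamma_t=T_{1,t}b_{t,r}(0)$ for $r<t$, so $\gamma$ is continuous. In the frame $\Phi_t(x)=x-\gamma_t$,
$$\tilde b_{t,r}(y)=b_{t,r}(\xi_t)+\gamma_t-\gamma_r=b_{t,r}(\xi_t)-\mathbb Eb_{t,r}(Z_{1,t}(0)).$$
By (12) and Lemma 1, $|\tilde b_{t,r}(y)|\le K(t-r)^\beta$. Hence
$$\mathbb E|X-\xi_r|^2=\operatorname{tr}C_{t,r}(\xi_t)+|\tilde b_{t,r}(y)|^2\le Kc(r,t),$$
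which gives (14).

Set $V_{t,s}=\hat b(s,t)+\gamma_t-\gamma_s$ and $A_{t,s}=\hat C(s,t)$. Then $\lambda=(1+o(1))c$. Condition (10) follows from (16) and $2\beta>1$.

**Step 3. The case $1<k\le2$.** For any $k>1$, put $\Phi_t=\mathrm{id}+b_{t,t_0}$. This is the drift-removing transformation of Zvonkin (1974), built here from the operator itself. The Markov Property gives $T_{t,s}\Phi_s=\Phi_t$.

By (12), $\|Db_{t,t_0}\|_\infty\le\frac12$ if $I$ is short. Then $\|\Phi_t-\Phi_s\|_\infty\le\frac32\sup_x\mathbb E|Z_{t,s}(x)|\to0$. Interpolation with (12) gives continuity in $BUC^1$, so $\Phi$ is a frame. The identity $T_{t,s}\Phi_s=\Phi_t$ says that $\tilde b=0$.

Now let $k\le2$, so that $1<\kappa<2$. The function $\tilde g=g\circ\Phi_r^{-1}$ satisfies $|\tilde g|_\kappa\le K|g|_\kappa$. Since $\tilde Z$ is centered, Taylor's formula gives
$$|T_{t,r}g(\xi_t)-g(\xi_r)|=|\mathbb E\tilde g(y+\tilde Z)-\tilde g(y)|\le K|g|_\kappa\big(\operatorname{tr}\tilde C_{t,r}(y)\big)^{\kappa/2}.$$
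With (7), this is (14).

Set $V=0$ and $A(y,t)=\int_{t_0}^tJ_r\,\hat C(dr)\,J_r^\top$. This is continuous and nondecreasing. Uniform continuity of $J$, together with (16) and (9), gives $A_{t,s}=\tilde C_{t,s}+o(c)$. By (7), $\lambda$ and $c$ are comparable. So (10) holds.

**Step 4. The case $k>2$.** Use the frame of Step 3, so that $m=\operatorname{tr}\tilde C_{t,s}(y)$. Now $\beta$ may be zero, and we do not use Lemma 4. Instead we solve a linear system for the covariance, in the spirit of Kolmogorov (1931).

Put $q_t=\tilde C_{t,t_0}=C_{t,t_0}\circ\Phi_t^{-1}$. By Lemma 1 and (12), $\|q_t\|_\kappa$ is as small as we wish when $I$ is short. Since the displacements are centered,
$$q_t=\tilde C_{t,s}+S_{t,s}q_s.\tag{17}$$
Thus $t\mapsto q_t$ is continuous in the supremum norm, and by interpolation in $BUC^2$. Applying (8) to the entries of $q_s$ gives
$$q_t(y)-q_s(y)=\mathcal B_s\tilde C_{t,s}(y)+o(m),\qquad\mathcal B_sQ:=Q+\tfrac12\sum_{i,j}Q_{ij}\,\partial_{ij}q_s(y).$$
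The linear map $\mathcal B_s$ on symmetric matrices is close to the identity. For small $t-s$ we therefore have
$$\operatorname{tr}(q_t-q_s)(y)\ge m/2,\qquad|q_t-q_s|(y)\le2m.\tag{18}$$
The trace telescopes, so the variation of $r\mapsto q_r(y)$ on $[s,t]$ is at most $4\operatorname{tr}(q_t-q_s)(y)\le Km$.

Define $V=0$ and $A(y,t)=\int_{t_0}^t\mathcal B_r^{-1}\,dq_r(y)$. Uniform continuity of $\mathcal B$ gives $A_{t,s}=\tilde C_{t,s}+o(m)$. By (18), the sums of $m$ over fine partitions are bounded. Hence $A_{t,s}$ is the locally uniform limit of the Riemann sums of $\tilde C$. So $A$ is continuous and nondecreasing, and (10) holds.

**Step 5. The viscosity inequalities.** For smooth $f$, Spatial Regularity makes the functions $u(\cdot,s)$ uniformly equicontinuous. By density the same holds for $f\in BUC$. Lemma 1 then shows that $w$ is jointly continuous.

Let $\phi$ and $(y,t)$ be as in Definition 2, and add a constant so that the maximum is zero. Then
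$$\phi(y,t)=S_{t,s}w(\cdot,s)(y)\le S_{t,s}\phi(\cdot,s)(y).$$
The functions $\phi(\cdot,s)$ form a regular family, so (2) gives (4). The same argument applies to $-w$.

**Step 6. Proof of (c).** Let $g\in C_b^\infty$. We have $T_{t,s}g(x)=M_{\tau_{x'}g}(x)|_{x'=x}$. By (11) and the diagonal argument of Lemma 3, $\|T_{t,s}g\|_k$ is bounded. So $U(\cdot,t)$ is bounded in $\|\cdot\|_\kappa$ and continuous in $t$ in the supremum norm, and hence $U\in C(I;BUC^2)$. Applying (2) to $U(\cdot,s)$ and summing over partitions gives (5).

Let $W$ be a subsolution with $W(\cdot,t_0)\le g$. Fix $\varepsilon>0$ and a ball. Choose $\chi\in C_b^\infty$ with $\chi\ge0$ and $|D^2\chi|\le\varepsilon$, such that $\chi$ vanishes on the ball and exceeds $\|W\|_\infty+\|U\|_\infty$ outside a compact set. Put
$$\phi=U+\varepsilon(\operatorname{tr}q_t+t-t_0)+\chi .$$
By (2), (10) and (17), the three terms contribute $o(\lambda)$, $\varepsilon\lambda+o(\lambda)$, and at least $-\varepsilon\lambda/2$ to the numerator in (4). So the lower limit in (4) is at least $\varepsilon/2$ at every point.

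A positive supremum of $W-\phi$ would be attained at some $t>t_0$, contradicting (4). Hence $W\le\phi$. Since $\varepsilon$ and the ball are arbitrary, $W\le U$. Applying this to $-W$ as well, and approximating $g\in BUC$ uniformly from above and below by smooth functions, proves uniqueness. That $U$ is a solution follows as in Step 5. □

## B Proof of Theorem 2

*Proof.* **Step 1. Pointwise locality implies Locality.** Let $f$ vanish near $0$, and put $\ell(r,r')=\sup_{|x|\le R}|M_f^{r',r}(x)|$. For fixed $r$, the functions $M_f^{r+h,r}/h$ tend to $0$ pointwise and are uniformly Lipschitz by (11). So $\ell(r,r+h)/h\to0$ for each $r$. By Continuity, $\ell(r,r')\to0$ uniformly as $r'-r\to0$.

Let $F(r)$ be the infimum of $\sum\ell$ over partitions of $[s,r]$ of mesh at most $\delta$, with $F(s)=0$. Then $F(r')\le F(r)+\ell(r,r')$ for $0<r'-r\le\delta$. For $\varepsilon>0$, the set $\{r\in[s,t]:F(r)\le\varepsilon(r-s)\}$ contains its supremum, by the uniform limit. That supremum equals $t$, by the limit at fixed $r$. Hence $F(t)=0$.

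**Step 2. The clock.** Take the frame and the pair $(V,A)$ of Theorem 1(a), and call the path $\gamma^0$. Let $f\in C_b^\infty$ equal $z_i$ or $z_iz_j$ near $0$. Then
$$S_{t,s}(\tau_{-y}f)(y)=M_{f'}^{t,s}(y+\gamma_t^0),\qquad f'=\tau_{\gamma_t^0-\gamma_s^0}f .$$
By (11), this is $K(t-s)$-Lipschitz in $y$. By (2), its Riemann sums converge to the corresponding entry of $V_{t,s}(y)$ or $A_{t,s}(y)$. So $V_{t,s}$ and $A_{t,s}$ are $K(t-s)$-Lipschitz.

Put $\theta(t)=t+\operatorname{tr}A(0,t)$. For bounded $y$, the quantities $\lambda_{t,s}(y)$ and $\theta(t)-\theta(s)$ are comparable. Take Radon–Nikodym derivatives for rational $y$, discard one $d\theta$-null set of times, and extend by Lipschitz continuity. This gives
$$V_{t,s}(y)-V_{t,s}(0)=\int_s^tv^0(y,r)\,d\theta(r),\qquad A_{t,s}(y)=\int_s^t\sigma^0(y,r)\,d\theta(r),$$
where $v^0$ and $\sigma^0\succeq0$ are uniformly Lipschitz in $y$ and bounded at $y=0$.

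**Step 3. The translation.** Put $\zeta_t=-V(0,t)$ and $\gamma=\gamma^0+\zeta$, and define
$$v(y,r)=v^0(y+\zeta_r,r),\qquad\sigma(y,r)=\sigma^0(y+\zeta_r,r).$$
In the new frame, the displacement from $y$ is the old displacement from $y+\zeta_t$, plus $\zeta_t-\zeta_s$. By (10) and the continuity of $\zeta$, its mean and covariance are $\int_s^tv\,d\theta$ and $\int_s^t\sigma\,d\theta$, up to $o(\theta(t)-\theta(s))$. By Lemma 2 these integrals generate the new family. Step 5 of Appendix A gives the equation.

**Step 4. Adding Temporal Regularity.** Apply the first bound in (6) to translates of the functions used in Step 2. Together with (8) in the identity frame, it gives $\mathbb E|Z|^2+|b_{t,s}|\le K(t-s)$. So Step 2 of Appendix A works with $\gamma=0$.

The Riemann sum formula of Step 2 above and the two bounds in (6) give, for $F=V$ and for $F=A$,
$$|F_{s+h,s}|\le Kh,\qquad\operatorname{Lip}(F_{s+h,s})\le Kh,\qquad|F_{s+h,s}-F_{r+h,r}|\le Kh|s-r| .$$
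The difference quotients in time are thus uniformly bounded and Lipschitz in $(x,s)$. Hence $v=\partial_tV$ and $\sigma=\partial_tA$ exist and are bounded and Lipschitz. □

## C Proof of Theorem 3

*Proof of (a).* We use the oscillating Brownian motion of Keilson & Wellner (1978). Let $a=1$ on $(-\infty,0)$ and $a=4$ on $[0,\infty)$. Let $X$ be the Brownian motion $x+B$, time-changed by the inverse of $\int_0^\cdot a(x+B_r)^{-1}dr$. It is a Markov process and a martingale, with $d\langle X\rangle_r=a(X_r)\,dr$. Put $P_hf(x)=\mathbb Ef(X_h)$ and $T_{t,s}=P_{t-s}$.

**Step 1. The axioms.** Take $a_n\in C_b^\infty$ with $1\le a_n\le4$ and $a_n\to a$ away from $0$. The time changes converge almost surely, so $P_t^nf\to P_tf$ pointwise. For $f\in C_b^\infty$,
$$\tfrac12a_n(P_t^nf)''=\partial_tP_t^nf=P_t^n(\tfrac12a_nf'').$$
Passing to the limit in the resulting bounds gives
$$\|P_tf-f\|_\infty\le2t\|f''\|_\infty,\qquad\operatorname{Lip}\big((P_tf)'\big)\le4\|f''\|_\infty .$$
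So $P_t$ preserves $BUC$, and (6) holds. Interpolation gives $\|(P_t-1)f\|_j\le Kt^{1-j/2}\|f''\|_\infty$ for $0<j\le2$. The identity
$$P_t\tau_hf-\tau_hP_tf=(P_t-1)(\tau_hf-f)-(\tau_h-1)(P_t-1)f$$
now gives Spatial Regularity $(k,1-k/2)$ for $0<k\le2$, and hence for all smaller $\alpha$. Both forms of locality follow from $\mathbb E|X_h-x|^4\le Kh^2$.

**Step 2. There is no generating pair.** Here $b=0$. By Brownian scaling,
$$C_{s+h,s}(x)=h\,G(x/\sqrt h),\qquad G(x)=\mathbb E\int_0^1a(X_r)\,dr .$$
The function $G$ is continuous, with limits $1$ at $-\infty$ and $4$ at $+\infty$.

Suppose that $(V,A)$ generates $S$ in some frame on $[t_0,t_1]$. By (7) and (10), both $\lambda_{r,s}$ and $m$ are comparable to $r-s$, and $\tilde b_{r,s}=o(\sqrt{r-s})$.

Fix $t=t_1$ and $z\in\mathbb R$. For small $h$, choose $y$ so that $\xi_t=z\sqrt h$; these points $y$ stay bounded. The second formula in (9) gives $\xi_{t-h}=(z+o(1))\sqrt h$. The first formula in (9), with (10), gives
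$$A_{r,s}(y)=J_t^2\,C_{r,s}(\xi_r)+o(h)\qquad\text{for }t-2h\le s<r\le t .$$
Since $A_{t,t-2h}=A_{t,t-h}+A_{t-h,t-2h}$, we obtain
$$2hG(z/\sqrt2)=hG(z)+hG(z+o(1))+o(h).$$
Thus $G(z)=G(z/\sqrt2)$ for every $z$. Iterating gives $G\equiv G(0)$, a contradiction. □

*Proof of (b).* We may assume $\alpha>0$. Let $\mu_p$ be the law on $[0,1]$ of a number whose binary digits are independent and equal $0$ with probability $p$. These measures are atomless and have full support. By the strong law of large numbers they are carried by pairwise disjoint Borel sets.

**Step 1. The family.** A dyadic interval of length $2^{-n}$ has mass $p^j(1-p)^{n-j}$ for some $j$. On the complex disc $|p-\frac12|<2^{-\alpha}-\frac12$, this has modulus at most $2^{-n\alpha}$. Up to a countable set, $[s,t]$ is a disjoint union of dyadic intervals, with at most two of each length. So $p\mapsto\mu_p[s,t]$ extends holomorphically to the disc, where it is bounded by $K(t-s)^\alpha$.

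Put $p(x_1)=\frac12+\varepsilon\sin x_1$ with $\varepsilon$ small, and $a_{t,s}(x_1)=\mu_{p(x_1)}[s,t]$. By Cauchy's estimates, $a_{t,s}$ and all its derivatives are $O((t-s)^\alpha)$. With $N$ a standard normal variable, define
$$H_f(x,a)=\mathbb Ef(x_1,x_2+\sqrt a\,N),\qquad T_{t,s}f(x)=H_f\big(x,a_{t,s}(x_1)\big).$$
The first four conditions are immediate. If $f$ vanishes near $0$, then $|M_f|\le K_n(t-s)^{n\alpha}$ for every $n$, which gives Locality.

For $f\in C_b^\infty$, the heat equation shows that all derivatives of $H_f$ are bounded on $\mathbb R^2\times[0,\infty)$. The commutator equals
$$H_f\big(x+h,a_{t,s}(x_1)\big)-H_f\big(x+h,a_{t,s}(x_1+h_1)\big),$$
and each of its $C^n$ norms is $O(\min(|h|,1)(t-s)^\alpha)$. So Spatial Regularity $(k,\alpha)$ holds for every $k$.

**Step 2. There is no common clock.** Suppose that a clock $\theta$ as in the statement exists in some frame on $I$. By (7) and (10), for bounded $x$ and small $t-s$,
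$$\mu_{p(x_1)}[s,t]=\operatorname{tr}C_{t,s}(x)\le K\big(\theta(t)-\theta(s)+t-s\big).$$
So the restrictions of the $\mu_{p(x_1)}$ to $I$ are all absolutely continuous with respect to $d\theta+dt$. This finite measure would then give positive mass to uncountably many disjoint sets, which is impossible. □
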